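\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rk}{Remark}[section]
\newcommand{\X}{\mathcal{X}}
\newcommand{\TV}[1]{\|#1\|_{TV}}
\newcommand{\Ent}{\mathrm{Ent}}

\begin{document}
\title[A short proof of convergence for improved simulated annealing]{A short proof of convergence for Choi's improved variant of simulated annealing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $U$ be a function to be minimized on a finite set. Choi introduced an annealing chain $X^{M_2}$ with hill-climbing constant $c_{M_2}$, and proved that it converges in total variation and in relative entropy under the cooling schedule $T(t)=(c_{M_2}+\epsilon)/\log(t+1)$. We give a short proof of this theorem directly from the Kolmogorov equations. It uses no spectral gap, no log-Sobolev inequality and no Gronwall-type lemma. The idea is to smooth the total variation distance into a bounded quantity that is decreased both by the jumps of the chain and by the cooling. The same argument covers $\epsilon=0$ and $c_{M_2}\le 0$, and leads to an exact condition for strong ergodicity.
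\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Simulated annealing \citep{KGV83} searches for the global minima of a function $U$ on a finite set $\X$ by running a Metropolis chain $X^{M_1}$ whose temperature $T(t)$ decreases to zero. How fast one may cool is governed by a hill-climbing constant $c_{M_1}$, see \citet{Gidas85,Hajek88,HS88}. \citet{Choi19} proposed a variant $X^{M_2}$ that speeds up downhill moves instead of slowing down uphill moves. His main theorem says that $X^{M_2}$ converges in total variation and in relative entropy when
$$T(t)=\frac{c_{M_2}+\epsilon}{\log(t+1)},$$
for an explicit constant $c_{M_2}\le c_{M_1}$. His proof bounds the spectral gap by canonical paths, and then calls on an ergodicity criterion of \citet{Gidas85}, a log-Sobolev inequality of \citet{HS88} and the entropy method of \citet{Miclo92}.

In that approach one follows the distance from the law of the chain to the current Gibbs distribution. Cooling can increase this distance, so a functional inequality is needed to show that mixing makes up for it. In this paper we follow a quantity that cooling cannot increase. This gives the following.

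\begin{enumerate}
\item \textbf{An elementary proof of Choi's theorem}: Both assertions of Theorem \ref{thm:main} come from one estimate in total variation. Its proof consists of differentiating the function \eqref{eq:F} and keeping a single term of the derivative.

\item \textbf{General cooling schedules}: The estimate holds for every schedule and for either sign of $c_{M_2}$. In Theorems \ref{thm:tv} and \ref{thm:ent} we use it to recover Choi's two convergence theorems for $c_{M_2}\le0$ under weaker hypotheses, and to allow $\epsilon=0$.
\end{enumerate}

Several ingredients are borrowed. Treating loss of memory separately from the drift of the Gibbs distribution is classical \citep{GG84,AF87}, and the use of a path of lowest elevation follows \citet{HS88}. Testing a parabolic equation against a bounded increasing function of its solution is a standard device for $L^1$ data \citep{BG89}. Monotone unnormalized invariant measures are used by \citet{Moumeni24}, together with functional inequalities, and a modified entropy is used for annealing in $\mathbb{R}^d$ by \citet{FT20}. Integral criteria like that of Theorem \ref{thm:tv} go back to \citet{Hajek88}. They are known for generalized annealing \citep{CC89,Tsitsiklis89,Miclo95}, a class that contains a deterministic time change of $X^{M_2}$. What is new, to our knowledge, is the function \eqref{eq:F} and the proof built on it.

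Section \ref{sec:prelim} sets up the notation and Section \ref{sec:main} states the results. They are proved in Section \ref{sec:proof}, where Subsection \ref{subsec:main} contains the entire proof of Choi's theorem. Section \ref{sec:epilogue} compares it with earlier arguments, and Section \ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{The improved variant $X^{M_2}$}

Let $\X$ have $n\ge2$ elements, and let $Q$ be an irreducible generator on $\X$, reversible with respect to a probability measure $\pi$. An \emph{edge} is a pair $\{x,y\}$ with $Q(x,y)>0$. As in \citet{Choi19}, the target function is normalized by $\min U=0$.

A \emph{cooling schedule} is a function $T$ such that $\beta:=1/T$ is a differentiable, non-decreasing map from $[0,\infty)$ to $[0,\infty)$ that tends to infinity. The Gibbs distribution at time $t$ is
$$\pi_{T(t)}(x):=\frac{\pi(x)e^{-\beta(t)U(x)}}{Z_{T(t)}},\qquad Z_{T(t)}:=\sum_x\pi(x)e^{-\beta(t)U(x)}.$$

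\begin{definition}[The improved variant, \citealp{Choi19}]
$X^{M_2}$ is the non-homogeneous Markov chain whose generator $M_{2,t}$ has off-diagonal entries
$$M_{2,t}(x,y):=Q(x,y)\,e^{\beta(t)(U(x)-U(y))_+}.$$
Its transition matrices are denoted by $P_{s,t}$, $0\le s\le t$.
\end{definition}

Measures are row vectors, and the Kolmogorov equations read
$$\partial_tP_{s,t}=P_{s,t}M_{2,t},\qquad \partial_sP_{s,t}=-M_{2,s}P_{s,t}.$$
Write $\wedge$ for minimum and $\vee$ for maximum. Since $U(x)-(U(x)-U(y))_+=U(x)\wedge U(y)$, we have
\begin{equation}\label{eq:balance}
\pi(x)e^{-\beta(t)U(x)}M_{2,t}(x,y)=\pi(x)Q(x,y)\,e^{-\beta(t)(U(x)\wedge U(y))},\qquad x\ne y.
\end{equation}
The right side is symmetric in $x$ and $y$. In particular $\pi_{T(t)}M_{2,t}=0$.

\subsection{Two notions of convergence}

For probability measures $\mu,\nu$ on $\X$, put
$$\TV{\mu-\nu}:=\frac12\sum_x|\mu(x)-\nu(x)|,\qquad \Ent_\nu(\mu):=\sum_x\mu(x)\log\frac{\mu(x)}{\nu(x)}.$$
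The positive and negative parts of $\mu-\nu$ each have mass $\TV{\mu-\nu}$. This distance does not increase when both measures are multiplied by the same stochastic matrix.

\begin{definition}[Strong ergodicity and convergence in relative entropy]
The chain is \emph{strongly ergodic with limit} $\mu$ if $\max_x\TV{P_{s,t}(x,\cdot)-\mu}\to0$ as $t\to\infty$, for each $s\ge0$. It \emph{converges in relative entropy} if $\Ent_{\pi_{T(t)}}(P_{0,t}(x,\cdot))\to0$ as $t\to\infty$, for each $x\in\X$.
\end{definition}

\section{Main results}\label{sec:main}

We first recall the constants of \citet{Choi19}. For $x\neq y$, let $\Gamma^{x,y}$ be the set of paths $\gamma=(\gamma_i)$ from $x$ to $y$ along edges, and set
\begin{align}
H_2(x,y)&:=\min_{\gamma\in\Gamma^{x,y}}\max_i\ U(\gamma_{i-1})\wedge U(\gamma_i),\nonumber\\
c_{M_2}&:=\max_{x\ne y}\{H_2(x,y)-U(x)-U(y)\}.\label{eq:c}
\end{align}
Pairs with $x=y$ would contribute at most $0$, so admitting them changes nothing when $c_{M_2}\ge0$. Let $U_{min}:=\{x;\ U(x)=0\}$, let $\pi_{min}$ be $\pi$ conditioned on $U_{min}$, and put
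$$R:=\max U,\qquad K:=\pi(U_{min})^{-1}-1,\qquad B:=\min_{x\notin U_{min}}U(x)>0,$$
with $B:=1$ if $U$ is constant. Our main purpose is to prove the following.

\begin{theorem}[Convergence under logarithmic cooling; Theorem 3.1 of \citealp{Choi19}]\label{thm:main}
Suppose that $c_{M_2}>0$ and $\epsilon>0$, and let
$$T(t)=\frac{c_{M_2}+\epsilon}{\log(t+1)}.$$
Then $X^{M_2}$
\begin{enumerate}
\item\label{it:tv} is strongly ergodic with limit $\pi_{min}$;
\item\label{it:ent} converges in relative entropy.
\end{enumerate}
\end{theorem}

The next two results are by-products of the proof. In both, $c_{M_2}$ may have any sign and $T$ is any cooling schedule.

\begin{theorem}[Strong ergodicity under general cooling]\label{thm:tv}
$X^{M_2}$ is strongly ergodic with limit $\pi_{min}$ if and only if
$$\int_0^\infty e^{-c_{M_2}/T(t)}\,dt=\infty.$$
\end{theorem}

\begin{theorem}[Convergence in relative entropy under general cooling]\label{thm:ent}
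$X^{M_2}$ converges in relative entropy whenever
$$\limsup_{t\to\infty}\frac{|T'(t)|}{T(t)^2}\,e^{c_{M_2}/T(t)}<\infty.$$
\end{theorem}

When $c_{M_2}>0$, both conditions hold for $T(t)=c_{M_2}/\log(t+1)$. When $c_{M_2}\le0$, Theorem \ref{thm:tv} gives strong ergodicity under every schedule, which contains Theorem 3.2 of \citet{Choi19}. The hypotheses of his Theorem 3.3 force the upper limit above to be zero, so that result is contained in Theorem \ref{thm:ent}.

\begin{rk}[Classical annealing]
The rates enter the proofs only through \eqref{eq:balance}. Replacing $U(x)\wedge U(y)$ by $U(x)\vee U(y)$ throughout proves the same three theorems for $X^{M_1}$, with the constant $c_{M_1}\ge c_{M_2}$.
\end{rk}

\section{Proof of the main results}\label{sec:proof}

Throughout this section we fix a state $o\in U_{min}$ and write
$$c:=c_{M_2},\qquad \tau(s,t):=\int_s^te^{-c\beta(r)}\,dr,\qquad a:=\min_{\text{edges }\{x,y\}}\pi(x)Q(x,y),\qquad C:=\frac{6n^5}{a}.$$

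\subsection{Proof of Theorem \ref{thm:main}}\label{subsec:main}

We use two lemmas, valid for every cooling schedule and either sign of $c$. They are proved at the end of this subsection.

\begin{lemma}[Loss of memory]\label{lem:forget}
For all probability measures $\mu,\nu$ and all $0\le s<t$,
$$\TV{\mu P_{s,t}-\nu P_{s,t}}\le\sqrt{C/\tau(s,t)}.$$
\end{lemma}

\begin{lemma}[Starting from a Gibbs distribution]\label{lem:gibbs}
For all $0\le s\le t$,
$$\TV{\pi_{T(s)}P_{s,t}-\pi_{min}}\le Ke^{-B\beta(s)}.$$
\end{lemma}

\subsubsection{Proof of item \eqref{it:tv}}

Let $s\le r<t$. Apply both lemmas on $[r,t]$, with $\mu=P_{s,r}(x,\cdot)$ and $\nu=\pi_{T(r)}$. The triangle inequality gives
\begin{equation}\label{eq:finite}
\max_x\TV{P_{s,t}(x,\cdot)-\pi_{min}}\le\sqrt{C/\tau(r,t)}+Ke^{-B\beta(r)}.
\end{equation}
For the schedule of the theorem and $t>2s$, take $r=t/2$. Then
$$\tau(r,t)\ge\tfrac t2\,(t+1)^{-c/(c+\epsilon)},\qquad e^{-B\beta(r)}=\left(\tfrac t2+1\right)^{-B/(c+\epsilon)}.$$
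So the right side of \eqref{eq:finite} is $O(t^{-\eta})$, where $\eta:=\min\{\epsilon/2,B\}/(c+\epsilon)>0$. \qed

\subsubsection{Proof of item \eqref{it:ent}}

Let $p_t:=P_{0,t}(x,\cdot)$. By the definition of $\pi_{T(t)}$,
\begin{equation}\label{eq:ent}
\Ent_{\pi_{T(t)}}(p_t)=\Ent_\pi(p_t)+\log Z_{T(t)}+\beta(t)\sum_yp_t(y)U(y).
\end{equation}
Since $p_t\to\pi_{min}$, the first term tends to $\Ent_\pi(\pi_{min})=-\log\pi(U_{min})$ by continuity. The second tends to $\log\pi(U_{min})$. The third lies between $0$ and $R\beta(t)\TV{p_t-\pi_{min}}=O(t^{-\eta}\log t)$. Hence the sum tends to $0$. \qed

\subsubsection{Proof of Lemma \ref{lem:forget}}

For $r\in[s,t]$, let $q_r:=(\mu-\nu)P_{s,r}$, and put $d:=\TV{q_t}$. We may assume $d>0$. For each state $z$, we rescale the Gibbs weights to the level of $z$,
$$v_r(x):=\pi(x)e^{-\beta(r)(U(x)-U(z))},$$
and use them to smooth $\sum_x|q_r(x)|$:
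\begin{equation}\label{eq:F}
F_z(r):=\sum_x\sqrt{q_r(x)^2+v_r(x)^2}\ -\sum_{x:\,U(x)\le U(z)}v_r(x).
\end{equation}
From now on we omit the subscript $r$. Since $v\le\sqrt{q^2+v^2}\le|q|+v$, and $v(x)\le\pi(x)$ when $U(x)>U(z)$, we have $0\le F_z\le3$.

\smallskip
\emph{Every $F_z$ is non-increasing.} Put $h:=q/v$ and $g:=q/\sqrt{q^2+v^2}=h/\sqrt{1+h^2}$. Then
$$F_z'=\sum_xg(x)q'(x)+\sum_x\bigg(\frac{v(x)}{\sqrt{q(x)^2+v(x)^2}}-\mathbf 1_{\{U(x)\le U(z)\}}\bigg)v'(x).$$
If $U(x)\le U(z)$, the bracket is non-positive and $v'(x)\ge0$. Otherwise the bracket is positive and $v'(x)\le0$. So the second sum, which is the effect of cooling, is at most $0$. For the first sum, \eqref{eq:balance} shows that
\begin{equation}\label{eq:k}
k(x,y):=v(x)M_{2,r}(x,y)=\pi(x)Q(x,y)\,e^{-\beta(r)[(U(x)\wedge U(y))-U(z)]},\qquad x\ne y,
\end{equation}
is symmetric. The forward equation therefore reads $q'(x)=\sum_{y\ne x}k(x,y)(h(y)-h(x))$, and
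\begin{equation}\label{eq:dF}
\begin{aligned}
F_z'&\le-\sum_{\text{edges }\{x,y\}}k(x,y)\,(h(x)-h(y))\,(g(x)-g(y))\\
&\le-\sum_{\text{edges }\{x,y\}}k(x,y)\,(g(x)-g(y))^2.
\end{aligned}
\end{equation}
The last step holds because $h\mapsto h/\sqrt{1+h^2}$ is increasing and $1$-Lipschitz.

\smallskip
\emph{At each time, some $F_z$ decreases at a definite rate.} Fix $r$. The positive and negative parts of $q$ each have mass $\TV{q_r}\ge d$. So there is a state $z$, necessarily different from $o$, with
$$|q(z)|\ge d/n\qquad\text{and}\qquad q(z)q(o)\le0.$$
Consider $v$, $g$ and $k$ for this $z$. As $g$ has the sign of $q$, and $|q(z)|$ and $v(z)=\pi(z)$ are at most $1$,
$$|g(z)-g(o)|\ge|g(z)|\ge\frac{d}{\sqrt2\,n}.$$
By \eqref{eq:c}, $H_2(z,o)\le U(z)+c$. By \eqref{eq:k}, there is thus a path from $z$ to $o$ with $k\ge ae^{-c\beta(r)}$ on every edge. After erasing loops it has fewer than $n$ edges, so $g$ changes by at least $d/(\sqrt2\,n^2)$ across one of them. Keeping only that edge in \eqref{eq:dF}, and recalling that the other $F_z$ are non-increasing, we get
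$$\sum_{z\in\X}F_z'(r)\le-\frac{a\,d^2}{2n^4}\,e^{-c\beta(r)}.$$
This holds for all $r\in[s,t]$, and $0\le\sum_zF_z\le3n$. Integrating gives $d^2\,\tau(s,t)\le6n^5/a$. \qed

\subsubsection{Proof of Lemma \ref{lem:gibbs}}

The weights $w_r(x):=\pi(x)e^{-\beta(r)U(x)}$ satisfy $w_r'\le0$ and $w_rM_{2,r}=0$. By the backward equation, $\partial_r(w_rP_{r,t})=w_r'P_{r,t}\le0$ entrywise. Hence
$$w_sP_{s,t}\ge w_t\ge\pi(U_{min})\,\pi_{min}.$$
Dividing by $Z_{T(s)}$ gives $\pi_{T(s)}P_{s,t}\ge\pi_{T(s)}(U_{min})\,\pi_{min}$. So the positive part of $\pi_{min}-\pi_{T(s)}P_{s,t}$ has mass at most $1-\pi_{T(s)}(U_{min})$. This is at most $Ke^{-B\beta(s)}$, because $Z_{T(s)}\ge\pi(U_{min})$ and $U\ge B$ outside $U_{min}$. \qed

\medskip
The proof of Theorem \ref{thm:main} is now complete.

\subsection{Proof of Theorem \ref{thm:tv}}

If $\tau(0,\infty)=\infty$, let $t\to\infty$ and then $r\to\infty$ in \eqref{eq:finite}.

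Conversely, suppose $\tau(0,\infty)<\infty$. Let $z\ne z'$ attain the maximum in \eqref{eq:c}, and put $H:=H_2(z,z')$. The states $z$ and $z'$ lie in different components of the graph formed by the edges with $U(x)\wedge U(y)<H$. By symmetry we may assume that the component $A$ of $z$ does not contain $o$. For $x\in A$,
$$c+U(z)\le H\le H_2(x,o)\le c+U(x).$$
Take $v_r$ and $k$ as above for this $z$. The display shows that $u_r:=v_r\mathbf 1_A$ is non-increasing in $r$, and that $k(x,y)\le\pi(x)Q(x,y)e^{-c\beta(r)}$ on every edge leaving $A$. Since
$$(u_rM_{2,r})(y)=\sum_{x\ne y}k(x,y)(\mathbf 1_A(x)-\mathbf 1_A(y)),$$
we have $\sum_y|(u_rM_{2,r})(y)|\le be^{-c\beta(r)}$ for a constant $b$. Now evaluate $\partial_r(u_rP_{r,t})=(u_r'-u_rM_{2,r})P_{r,t}$ at $o$ and integrate over $[s,t]$. As $u_t(o)=0$,
$$\pi(z)P_{s,t}(z,o)\le(u_sP_{s,t})(o)\le u_s(A)-u_t(A)+b\,\tau(s,t).$$
The right side tends to $0$ as $s\to\infty$, uniformly in $t\ge s$. For large $s$, therefore, $P_{s,t}(z,o)$ does not tend to $\pi_{min}(o)>0$. \qed

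\subsection{Proof of Theorem \ref{thm:ent}}

We iterate Lemma \ref{lem:forget} in the manner of \citet{Dobrushin56}. Any difference $\mu-\nu$ of probability measures equals $\TV{\mu-\nu}$ times another such difference. So $P_{s,t}$ at least halves total variation distances when $\tau(s,t)=4C$. Cutting $[r,t]$ into such intervals and a remainder, we may replace $\sqrt{C/\tau(r,t)}$ in \eqref{eq:finite} by $2^{1-\tau(r,t)/(4C)}$.

The hypothesis says that $\beta'\le Le^{-c\beta}$ on $[t_0,\infty)$ for some $L>0$ and $t_0$. For large $t$, choose $r\in[t_0,t)$ with $\beta(r)=\beta(t)/2$. Then $\tau(r,t)\ge\beta(t)/(2L)$, so $p_t=P_{0,t}(x,\cdot)$ satisfies
$$\TV{p_t-\pi_{min}}\le2^{1-\beta(t)/(8CL)}+Ke^{-B\beta(t)/2}.$$
Thus $\beta(t)\TV{p_t-\pi_{min}}\to0$, and \eqref{eq:ent} tends to $0$ as before. \qed

\section{Epilogue: Is the proof really simpler?}\label{sec:epilogue}

The proof of Theorem \ref{thm:main} in \citet{Choi19} has five ingredients, of which the last four are quoted from other papers:
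\begin{enumerate}
\item[(a)] a lower bound on the spectral gap $\lambda(t)$ of $M_{2,t}$, from the congestion of paths between all pairs of states;
\item[(b)] the ergodicity criterion of \citet{Gidas85};
\item[(c)] a lower bound on entropy production \citep{Miclo92};
\item[(d)] a low-temperature log-Sobolev inequality \citep{HS88};
\item[(e)] a comparison lemma for the resulting differential inequality.
\end{enumerate}
Subsection \ref{subsec:main} neither cites nor reproves any of them.

The most economical alternative we know is the $L^2$ method of \citet{HS88} and \citet{DM94}. The $\chi^2$-divergence $V(t)$ of $p_t$ from $\pi_{T(t)}$ dominates the relative entropy, so this method can dispense with (c) and (d). It still has to prove (a), derive
$$V'\le-2\lambda V+R\beta'\,(V+1),$$
and use (e) to show that the first term prevails over the second. In \eqref{eq:dF} there is no competing term. The function $F_z$ is bounded and monotone, so its derivative never has to be compared with $F_z$ itself. This is why one edge and one integration suffice, and why Lemma \ref{lem:forget} needs no bound on $\beta'$.

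The price is a crude constant. Keeping a single edge discards most of the dissipation, so for a specific model spectral methods can give much better finite-time bounds than \eqref{eq:finite}.

\section{Conclusion and future work}\label{sec:conclusion}

The convergence of $X^{M_2}$, in total variation and in relative entropy, follows from the monotonicity of two quantities: the smoothed distance $F_z$ and the transported weights $w_rP_{r,t}$. It would be useful to reduce the factor $n^5$ in Lemma \ref{lem:forget} by keeping more of the sum \eqref{eq:dF}. One may also look for analogues of \eqref{eq:F} for non-reversible annealing and for diffusions, where the sum over $z$ would become an integral over energy levels.

\end{document}
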